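# A Spectral Formula for the Worst-Case Effect of Channel Fading on Greedy Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reddy, Sanghavi and Shakkottai showed that fading can reduce the efficiency ratio of Greedy Maximal Scheduling (GMS), though never below the inverse of the interference degree. We determine the worst case for every interference graph $G$. When arrivals and channels are constrained only by their long-term averages, the smallest efficiency ratio over all fading distributions is exactly $1/\rho(G)$. Here $\rho(G)$ is a Perron eigenvalue, equal to the largest adjacency eigenvalue if $G$ is triangle-free and has an edge. We also determine all positive, monotone state-by-state throughput guarantees in this model.

Most of the loss does not require adversarial traffic. With independent Bernoulli arrivals, a deterministic channel sequence with growing coherence time comes within a factor of two of the formula on every graph. On stars and balanced complete bipartite graphs, where GMS is optimal without fading, a periodic channel suffices. All of our negative results use fading that is correlated across links and over time.

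**Keywords:** Greedy Maximal Scheduling, channel fading, local pooling factor, spectral radius.

## I. Introduction

This paper asks how much throughput GMS can lose to fading in a given network. In each slot, GMS activates links in decreasing order of weight and skips any link that conflicts with an earlier choice.

Reddy, Sanghavi and Shakkottai [1] introduced the Fading Local Pooling Factor (F-LPF) to measure its performance under a given fading distribution. They proved that the F-LPF is at least $1/d_I(G)$, where $d_I$ is the interference degree. They also found a distribution on a three-link path for which it is at most $4/5$, although GMS is optimal there without fading. Even on that path, these results leave the worst case between $1/2$ and $4/5$.

Our contributions are the following.

1. We define the *spectral interference degree* $\rho(G)$ and show that the worst F-LPF of every graph is $1/\rho(G)$. This is also the worst efficiency ratio in the adversarial model of [1], even with multi-rate channels. It is $1/\sqrt2$ on the three-link path, of order $1/\sqrt d$ on interference trees of maximum degree $d$, and $1/d$ on $K_{d,d}$. Without fading, all of these graphs have efficiency one.

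2. Theorem 4 of [1] scales the rate region of each ON/OFF state $J$ by $1/d_I(J)$. In the adversarial model, we show that none of these factors can be raised unless another is lowered. We also describe all valid positive, monotone scalings.

3. With independent Bernoulli arrivals, a channel sequence fixed in advance holds the efficiency to within any tolerance of $2/\rho(G)$ or less. On forests with $\rho(G)>1$ we also obtain the bound $1/(\rho(G)-1)$. The coherence time of this sequence grows without bound.

4. With the same arrivals, a periodic channel makes GMS unstable at any prescribed fraction of the throughput region above $1/(\sqrt d-1)$ on the star $K_{1,d}$, and above $2/d$ on $K_{d,d}$, for $d\ge2$.

### A. Related Work

For static channels, Dimakis and Walrand [2] proved that GMS is optimal under local pooling. They also showed that random arrivals can restore stability where deterministic arrivals destroy it. Joo, Lin and Shroff [3] identified the worst-case efficiency with the Local Pooling Factor (LPF). Li, Boyaci and Xia [4] enlarged the guaranteed region, and they give graphs whose LPF is within a factor of two of $1/d_I$.

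The closest work on fading is [1]. Sridharan and Koksal [5] analyzed a variant of GMS with one virtual queue per channel state and conjectured that GMS enjoys the same guarantee. A later guarantee for real-time traffic [6] is also expressed through the interference degree. To our knowledge, $1/d_I(G)$ has remained the best general guarantee for GMS that holds for all fading distributions.

We borrow several tools:

- Lemma 1 is a form of a known fact about nonnegative matrices with independently chosen rows [7].
- Lemma 2 adds weights to the greedy charging and quadratic drift argument of [1] and [8].
- Lemma 3 specializes the adversarial construction of [1] and [3].
- The Appendix imitates pairwise gossip averaging [9].

## II. System Model and Background

The set $\mathcal K$ of $K$ links is the vertex set of an interference graph $G$. We write $N[v]$ for $v$ together with its neighbors. In slot $t$, link $v$ has capacity $C_v[t]\in\{0,1\}$, and the *state* $J[t]$ is the set of ON links. The scheduler activates an independent set, and
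$$Q_v[t+1]=\big(Q_v[t]-C_v[t]\,\mathbf 1\{v\text{ is active}\}\big)^+ +A_v[t].$$
The arrivals $A_v[t]$ are bounded. A link may have arrival rate zero.

**Assumptions.**

*A1 (Long-term averages).* Almost surely, the time average of $A_v[t]$ converges to $\lambda_v$, and the frequency of each state $J$ converges to $\pi(J)$. We call $\boldsymbol\pi$ the *fading structure*.

*A2 (Randomness).* The pairs $(A[t],J[t])$ are i.i.d. over time.

By *independent Bernoulli arrivals* we mean that the variables $A_v[t]\in\{0,1\}$ are independent across links and slots, with means $\lambda_v$.

### A. Preliminaries

The network is *stable* if $Q[t]/t\to0$ almost surely. We use this notion because A1 allows arbitrarily long outages, under which no policy keeps queues bounded. Our negative results give linear growth, so they also rule out the bounded mean backlog required in [1].

*Definition 1.* Let $\mathcal P(J)$ be the convex hull of the indicator vectors of the independent subsets of $J$. Given factors $x(J)\in[0,1]$, let
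$$\Lambda_f(x)=\Big\{\lambda\ge0:\ \lambda\le\sum_{J\ne\emptyset}x(J)\pi(J)\eta_J\ \text{ for some }\eta_J\in\mathcal P(J)\Big\}.$$
The throughput region is $\Lambda_f=\Lambda_f(1)$.

*Definition 2.* The efficiency ratio $\gamma^*(\boldsymbol\pi)$ is the supremum of those $\gamma\le1$ for which GMS is stable under all processes satisfying A1 with fading structure $\boldsymbol\pi$ and $\lambda\in\gamma\Lambda_f$.

*Definition 3* ([1]). For $L\subseteq\mathcal K$, let $\Phi(L)$ consist of the vectors $\sum_J\pi(J)\eta_J$ in which each $\eta_J$ is a convex combination of maximal independent sets of $J\cap L$. The F-LPF is
$$\sigma_G^*(\boldsymbol\pi)=\min_L\ \inf\{\sigma:\ \sigma\phi_1\ge\phi_2\text{ for some }\phi_1,\phi_2\in\Phi(L)\},$$
where sets $L$ with $\Phi(L)=\{0\}$ are omitted.

### B. GMS Algorithm

GMS selects a remaining link $v$ with the largest value of $Q_vC_v$, deletes $N[v]$, and repeats until no link remains. Our results hold for every tie-breaking rule that does not anticipate arrivals.

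## III. Main Results

Let $\mathcal S_v$ be the family of nonempty independent subsets of $N[v]$. For positive link weights $w$, put $w(S)=\sum_{u\in S}w_u$ and
$$d_w(J)=\max_{v\in J}\ \max_{S\in\mathcal S_v,\ S\subseteq J}\frac{w(S)}{w_v},\qquad d_w(\emptyset)=1.$$
Unit weights give the interference degree $d_I(J)$. The **spectral interference degree** is
$$\rho(G)=\min_{w>0}d_w(\mathcal K).$$

A *selection* chooses one set $S_v\in\mathcal S_v$ for each link $v$. Its matrix has entries $M_{vu}=\mathbf 1\{u\in S_v\}$. Lemma 1 shows that the minimum above is attained and equals the largest spectral radius of such a matrix. We write $\operatorname{sr}(G)$ for the largest adjacency eigenvalue of $G$.

### A. Characterization in Terms of the Spectral Interference Degree

**Theorem 1.** *Let $G$ be any interference graph and let $\rho=\rho(G)$.*

*a) (Achievability) Under A1 and any fading structure, GMS is stable for all $\lambda\in\rho^{-1}\Lambda_f$.*

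*b) (Tightness)*
$$\min_{\boldsymbol\pi}\gamma^*(\boldsymbol\pi)=\min_{\boldsymbol\pi}\sigma_G^*(\boldsymbol\pi)=\frac1\rho .$$
*If $\rho>1$, both minima are attained by one fading structure with at most $K$ states, each of which induces a star.*

*c) (Evaluation) If $G$ has an edge, then $\sqrt{d_I(G)}\le\rho\le\min\{d_I(G),\operatorname{sr}(G)\}$. If $G$ is also triangle-free, then $\rho=\operatorname{sr}(G)$.*

*Implications:* On every graph, $1/\rho$ is the best guarantee that does not depend on the fading structure. It is attained even though GMS is optimal in each individual state of the worst structure.

*Proof Discussion:* The weights $w$ define a Lyapunov function, and GMS need not know them. A left Perron vector of the best selection matrix supplies the worst fading structure.

### B. Examples: The Cost of Fading

**Example A (the networks of [1]).** The hexagon has worst-case efficiency $1/2$, compared with its static LPF of $2/3$. The three-link path has worst-case efficiency $1/\sqrt2$. This is attained by giving the states 110, 111 and 011 probabilities in the ratio $1:\sqrt2:1$.

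**Example B (interference trees).** A tree of maximum degree $d\ge2$ has static LPF one [2], and it is standard that $\sqrt d\le\operatorname{sr}(G)\le2\sqrt{d-1}$. The guarantee $1/d$ of [1] therefore improves to order $1/\sqrt d$, and no further.

**Example C (complete bipartite graphs).** Each induced subgraph of $K_{d,d}$ is either edgeless or has its two sides as its only maximal independent sets. The static LPF is therefore one. Yet $\rho=d_I=d$, so fading takes this graph from optimality down to the lower bound of [1].

**Example D (primary interference).** Here $G$ is the line graph of the network, and $d_I\le2$. A network cycle of length at least four gives an induced cycle in $G$, so the worst-case efficiency is exactly $1/2$.

For a tree network whose longest path has $h\ge2$ links, $\rho=2\cos\varphi$ with $\varphi=\pi/(h+1)$. That path gives the lower bound on $\rho$. For the upper bound, assign weight $\cos(r\varphi)$ to a link whose midpoint is at distance $r$ from the midpoint of the path. An independent set of its neighbors has at most one link at each end, so its weight is at most
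$$\cos((r-1)\varphi)+\cos((r+1)\varphi)=2\cos\varphi\cos(r\varphi).$$

### C. Characterization of State-by-State Guarantees

Call a scaling $x$ *valid* if, for every fading structure and every $\gamma<1$, GMS is stable under A1 for all $\lambda\in\gamma\Lambda_f(x)$. Call it *monotone* if $x(J')\ge x(J)$ whenever $\emptyset\ne J'\subseteq J$.

Two positive, monotone scalings are considered in [1]. The scaling $1/d_I(J)$ is valid, while the static LPF of $J$ need not be.

**Theorem 2.** *a) A positive, monotone scaling $x$ is valid if and only if there is a single $w>0$ such that $x(J)\le1/d_w(J)$ for all nonempty $J$.*

*b) Let $x$ be any valid scaling with $x(\{u,v\})=1$ for every edge $uv$. Then $x(J)\le1/d_I(J)$ for all nonempty $J$.*

*Implications:* Theorem 4 of [1] cannot be improved in any one state alone, but it belongs to a family of trade-offs. On $K_{1,d}$, weight $\sqrt d$ at the center and weight one at the leaves raise the factor of the full state from $1/d$ to $1/\sqrt d$. The factor of each edge falls from $1$ to $1/\sqrt d$.

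*Proof Discussion:* We multiply the rows of the selection matrices by the proposed factors. If a spectral radius exceeds one, its Perron vector gives a counterexample.

### D. Instability with Independent Arrivals

The adversary in Theorem 1 coordinates individual packets with the channel. In view of [2], one might expect random arrivals to remove the loss. The next two theorems show that they do not.

The *degeneracy* of $G$ is the least $k$ for which the links can be ordered so that each has at most $k$ earlier neighbors.

**Theorem 3.** *Let $\rho=\rho(G)>1$, let $G$ have degeneracy $k$, and let*
$$\gamma>\frac1{\max\{\rho/2,\ \rho-k\}},\qquad\epsilon>0.$$
*There are a deterministic channel sequence satisfying A1 and a vector $\lambda\in\gamma\Lambda_f$ with the following property. Under independent Bernoulli arrivals of rate $\lambda$ and initially empty queues, the total backlog of GMS grows linearly with probability at least $1-\epsilon$.*

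**Theorem 4.** *Let $d\ge2$. Suppose that either*

- *$G$ contains an induced $K_{1,d}$ and $\gamma>1/(\sqrt d-1)$, or*
- *$G$ contains an induced $K_{d,d}$ and $\gamma>2/d$.*

*There are a periodic channel sequence and a vector $\lambda\in\gamma\Lambda_f$ with the following property. Under independent Bernoulli arrivals of rate $\lambda$ and any initial queues, the total backlog of GMS grows linearly with positive probability.*

*Implications:* On forests with $\rho>1$, the worst efficiency with Bernoulli traffic lies between $1/\rho$ and $1/(\rho-1)$. A periodic channel is driven by a finite-state Markov chain, and a uniform starting phase makes it stationary and ergodic. Even in this standard model, the worst efficiency on trees has order $1/\sqrt d$, and the bound $1/d_I$ is tight within a factor of two on $K_{d,d}$.

Sridharan and Koksal [5] conjectured that GMS stabilizes $\sigma^*\hat\Lambda$. Here $\sigma^*$ is the static LPF, and $\hat\Lambda$ is the region of the static network whose capacities are the mean capacities $\bar c$. On a star, $\sigma^*=1$ and $\bar c/2$ lies in the closure of $\hat\Lambda$, while $\lambda\in\gamma\Lambda_f$ implies $\lambda\le\gamma\bar c$. For $d\ge10$, Theorem 4 permits $\gamma<1/2$. The conjecture is thus false if the channel may be correlated in time. We make no claim about its restriction to i.i.d. channels.

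*Proof Discussion:* The channel lets the queues fill and then drains them from the top. A link is turned ON together with only those neighbors whose queues are safely shorter. With growing frames, this margin absorbs the arrival fluctuations. With a fixed period the margin is eventually exceeded, so we must also show that the queues return to the bad pattern.

## IV. Proofs of Results

### A. Proofs of Theorems 1 and 2

**Lemma 1.** *Fix numbers $a(v,S)>0$ for $S\in\mathcal S_v$. Give each selection the matrix $M_{vu}=a(v,S_v)\mathbf 1\{u\in S_v\}$, and let $r$ be the largest spectral radius of these matrices. Then $r$ is the least number for which some $w>0$ satisfies*
$$a(v,S)\,w(S)\le r\,w_v\qquad\text{for all }v\text{ and }S\in\mathcal S_v.\tag{1}$$

*Proof.* If $Mw\le r'w$ with $w>0$, then $M$ has spectral radius at most $r'$. So no number below $r$ works.

Now fix $r'>r$. Each selection defines a positive vector $w^M=\sum_{j\ge0}(M/r')^j\mathbf 1$, which satisfies $w^M=\mathbf 1+Mw^M/r'$. Choose $M$ to maximize the sum of the entries of $w=w^M$.

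Suppose that changing one row of $M$ gives a selection matrix $M'$ with $(M'w)_v>(Mw)_v$. Then
$$w^{M'}-w=\sum_{j\ge0}(M'/r')^j(M'-M)w/r'$$
is nonnegative and nonzero, which contradicts the choice of $M$. Hence $w$ satisfies (1) with $r'$ in place of $r$.

Rescale $w$ to have maximum one on each component of $G$. Applying the inequalities to singletons $S$ bounds all entries away from zero as $r'\downarrow r$. A subsequential limit satisfies (1). ∎

Suppose that $r>1$ and $a\le1$. A maximizing matrix has an irreducible principal block of spectral radius $r$, indexed by a set $L$. No $v\in L$ has $S_v=\{v\}$, since that would force $L=\{v\}$ and $r\le1$. By the Perron–Frobenius theorem, there is a positive probability vector $\nu$ on $L$ with
$$\sum_{u\in L:\ v\in S_u}a(u,S_u)\,\nu_u=r\,\nu_v\qquad(v\in L).\tag{2}$$
We extend $\nu$ by zero outside $L$.

**Lemma 2.** *For every $w>0$, GMS is stable under A1 for all $\lambda\in\Lambda_f(1/d_w)$.*

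*Proof.* In state $J$, let $I$ be the GMS schedule and let $I'\subseteq J$ be independent. Charge each $u\in I'$ to the link $v\in I$ whose selection deleted $u$. Then $Q_uC_u\le Q_vC_v$, and the links charged to $v$ form an independent subset of $N[v]\cap J$. If $v\notin J$, they all have weight zero. Therefore
$$\sum_{u\in I'}w_uQ_uC_u\le d_w(J)\sum_{v\in I}w_vQ_vC_v.\tag{3}$$

Write $\lambda\le\mu=\sum_J\pi(J)\eta_J/d_w(J)$, and set
$$V=\sum_vw_vQ_v^2,\qquad \zeta[t]=A[t]-\lambda+\mu-\frac{\eta_{J[t]}}{d_w(J[t])}.$$
Squaring the queue recursion and applying (3) gives, for a constant $\kappa_0$,
$$V[t+1]-V[t]\le\kappa_0+2\sum_vw_vQ_v[t](\lambda_v-\mu_v)+2\sum_vw_vQ_v[t]\zeta_v[t].\tag{4}$$

The first sum is nonpositive. By A1, the partial sums of $\zeta$ are $o(t)$. Since $Q$ has bounded increments, summation by parts gives $\sum_{t<T}Q_v[t]\zeta_v[t]=o(T^2)$. Thus $V[T]=o(T^2)$. ∎

Under A2, the last sum in (4) has mean zero. If $\lambda\le(1-\epsilon)\mu$ for some $\epsilon>0$, taking expectations also bounds the time-averaged mean backlog.

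**Lemma 3.** *Let $\nu$ be a probability vector on $L$. For each $v\in L$, let $J_v$ be a state with $v\in J_v$ and $J_v\cap L\subseteq N[v]$. Put $\pi(J)=\sum_{v:J_v=J}\nu_v$. For every $\epsilon\in(0,1)$, there are processes satisfying A1 with this fading structure and rate $\nu+\epsilon\mathbf 1_L$ under which the backlog of GMS grows linearly.*

*Proof.* Start with empty queues. Take a sequence $v(t)$ with limiting frequencies $\nu$, and use state $J_{v(t)}$ in slot $t$. At the end of slot $t-1$, send one packet to $v(t)$. In a set of slots of density $\epsilon$, also send one packet to every link of $L$.

By induction, at the start of slot $t\ge1$ the queues in $L$ are equal, except that $v(t)$ has one extra packet. GMS therefore serves $v(t)$ and no other link of $L$. Each queue in $L$ has length $\epsilon t+o(t)$. ∎

**Proof of Theorem 1.** Apply Lemma 1 with $a\equiv1$, and choose $w$ with $d_w(\mathcal K)=\rho$. Since $d_w(J)\le\rho$ for all $J$, part (a) follows from Lemma 2.

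For (b), let $I$ and $I'$ be maximal independent sets of $J\cap L$. Every member of $I'$ lies in $N[v]$ for some $v\in I$, so $w(I')\le\rho\,w(I)$. Hence $w\cdot\phi_1\le\rho\,w\cdot\phi_2$ for all $\phi_1,\phi_2\in\Phi(L)$, and $\sigma_G^*(\boldsymbol\pi)\ge1/\rho$. Together with (a), this settles the case $\rho=1$.

If $\rho>1$, take $L$ and $\nu$ from (2), and replace each $S_v$ by the nonempty set $S_v\cap L$. Give probability $\nu_v$ to the star $J_v=\{v\}\cup S_v$, adding probabilities when states coincide.

Choosing the center of each star gives $\nu\in\Phi(L)$. By (2), choosing the leaves gives $\rho\nu\in\Phi(L)\subseteq\Lambda_f$. Thus $\sigma_G^*(\boldsymbol\pi)\le1/\rho$. Letting $\epsilon\downarrow0$ in Lemma 3 gives $\gamma^*(\boldsymbol\pi)\le1/\rho$.

For (c), unit weights give $\rho\le d_I(G)$. In a selection matrix, each row with $S_v=\{v\}$ forms a diagonal block with eigenvalue one. The remaining principal submatrix is entrywise at most the corresponding part of the adjacency matrix. Since $\operatorname{sr}(G)\ge1$, we obtain $\rho\le\operatorname{sr}(G)$.

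If $G$ is triangle-free, each nonisolated link can select all its neighbors, and equality follows. Finally, passing to an induced subgraph cannot increase $\rho$. An induced star with $d_I(G)$ leaves then gives $\rho\ge\sqrt{d_I(G)}$. ∎

**Proof of Theorem 2.** Sufficiency in (a) is Lemma 2. For necessity, apply Lemma 1 with $a(v,S)=x(\{v\}\cup S)$.

If $r>1$, take $L,\nu$ from (2) and give probability $\nu_v$ to $J_v=\{v\}\cup S_v$. Then $r\nu\in\Lambda_f(x)$. For small $\epsilon$, the unstable rate $\nu+\epsilon\mathbf 1_L$ of Lemma 3 lies in $\gamma\Lambda_f(x)$ for some $\gamma<1$, which contradicts validity.

Hence $r\le1$. By (1) and monotonicity, whenever $S\in\mathcal S_v$ and $\{v\}\cup S\subseteq J$,
$$x(J)\le x(\{v\}\cup S)\le w_v/w(S).$$
This proves (a).

For (b), suppose that $d=d_I(J)$ and $r=\sqrt{d\,x(J)}>1$. Let $L\subseteq J$ be an induced star with center $v$ and $d$ leaves. Put $J_v=J$, and put $J_u=\{u,v\}$ for each leaf $u$. Let $\nu$ be proportional to $d/r$ at the center and to $1$ at each leaf.

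Activating the leaves in $J_v$ and the center in each $J_u$ shows that $r\nu\in\Lambda_f(x)$. Lemma 3 again contradicts validity. ∎

### B. Proof of Theorem 3

Take $L$, $\nu$ and the sets $S_u\subseteq L\setminus\{u\}$ from the proof of Theorem 1, so that
$$\sum_{u:\,v\in S_u}\nu_u=\rho\nu_v .$$
Links outside $L$ stay OFF and receive no traffic. For an integer $m$ to be chosen, set $n_v=\lceil m\nu_v\rceil$ and $N=\sum_{v\in L}n_v$. For an integer $P\ge4N(N+1)$, set
$$\lambda_v=(n_v+1)/P\qquad(v\in L).$$

**The channel pattern.** A *step of unit $B$* consists of $B$ consecutive slots in one state. Fix a total order $\succ$ on $L$, with increasing integer rank function $\operatorname{rk}$.

A *pass* consists of $P-N$ steps with all links OFF, followed by $N$ service steps. The service steps are labeled $(u,i)$, for $u\in L$ and $1\le i\le n_u$, and occur in nonincreasing order of $i-2\operatorname{rk}(u)$. Step $(u,i)$ *belongs to* $u$. Its state is $\{u\}\cup S_{u,i}$, where
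$$S_{u,i}=\{v\in S_u:\ (i\ge2\text{ and }u\succ v)\ \text{ or }\ i\ge n_v+2\}.$$

A *cycle* consists of two passes with the same unit and with orders $\succ_1$ and $\succ_2$.

**What another scheduler can serve.** Suppose that $S_{u,i}$ is activated in each step $(u,i)$. Let $c_v$ be half the number of steps in a cycle in which $v$ is then served. Let $\theta_{uv}$ be the fraction of the two orders that place $v$ above $u$. Counting the indices $i$ gives
$$c_v\ge\sum_{u:\,v\in S_u}\big(n_u-1-\theta_{uv}\min\{n_u,n_v\}\big),$$
and so
$$\liminf_{m\to\infty}\frac{c_v}{n_v+1}\ge\rho-\frac1{\nu_v}\sum_{u:\,v\in S_u}\theta_{uv}\min\{\nu_u,\nu_v\}.\tag{5}$$

If the two orders are reverses of each other, the right side is at least $\rho/2$. If they coincide and place at most $k$ neighbors below each link, it is at least $\rho-k$. We can therefore fix the orders and $m$, independently of $P$ and $B$, so that
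$$\gamma c_v>n_v+1\qquad(v\in L).\tag{6}$$

Let $\boldsymbol\pi$ be the state frequencies of a cycle, which do not depend on $B$. Then $c/P\in\Lambda_f$, and hence $\lambda\in\gamma\Lambda_f$.

**What GMS serves.** Write $\Delta_v(t)=\sum_{s<t}A_v[s]-\lambda_vt$.

**Lemma 4.** *Run consecutive passes from time zero, and let $b\ge0$. Suppose that*
$$|Q_v[0]-b+\Delta_v(t)|\le B/4$$
*for every $v\in L$ and every time $t$ in a pass of unit $B$. Then each slot of a step belonging to $u$ serves one packet of $u$ and nothing else. At the end $t$ of each pass,*
$$Q_v[t]=Q_v[0]+\Delta_v(t)+t/P.\tag{7}$$

*Proof.* We use induction on the slots. Consider a slot $t$ in step $(u,i)$ of a pass that begins at $t_0$. Let $h_vB$ be the number of slots belonging to $v$ that remain in this pass.

We have $h_u\ge i-1$. We also have $h_v\le i-2$ for every $v\in S_{u,i}$. This is immediate if $i\ge n_v+2$. Otherwise $i\ge2$ and $u\succ v$, so every later step $(v,i')$ has $i'\le i-2$.

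By the induction hypothesis,
$$Q_v[t]=Q_v[0]+\Delta_v(t)+t_0/P+\lambda_v(t-t_0)-(n_v-h_v)B .$$
Since $(P-N)B\le t-t_0\le PB$ and $\lambda_vN\le1/4$, the term $\lambda_v(t-t_0)$ lies between $(n_v+1)B-B/4$ and $(n_v+1)B$. With $b'=b+t_0/P+B$, this gives
$$-B/2\le Q_v[t]-b'-h_vB\le B/4\qquad(v\in L).$$

Thus $Q_u[t]$ is positive and exceeds $Q_v[t]$ for all $v\in S_{u,i}$. GMS selects $u$, which blocks every other ON link. A full pass removes $n_vB=\lambda_vPB-B$ packets from $v$, which proves (7). ∎

To finish the proof, give cycle $j\ge1$ the unit $B_j=(j+j_0)^3$. It ends at a time $t_j\le2P(j+j_0)^4$. Its length is $o(t_j)$, so the channel satisfies A1 with fading structure $\boldsymbol\pi$.

By Kolmogorov's maximal inequality,
$$\Pr\Big[\max_{t\le t_j}|\Delta_v(t)|>B_j/4\Big]\le\frac{4t_j}{B_j^2}\le\frac{8P}{(j+j_0)^2}.$$
The sum over $j$ and $v$ is at most $8P|L|/j_0$, which is below $\epsilon$ for large $j_0$. Outside these events, Lemma 4 applies with $b=0$ to every pass. Then $Q_v[t]/t\to1/P$ for all $v\in L$. ∎

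### C. Proof of Theorem 4

Let $L$ be the given complete bipartite subgraph, let $\ell=|L|$, and let $S_u$ be the side opposite to $u$. We use the cycles of Section IV-B with the following choices.

- For the star, $\nu$ is proportional to $\sqrt d$ at the center and to $1$ at each leaf. The two orders coincide and put the center last, below all leaves. The eigenvalue is $\sqrt d$, and the right side of (5) is at least $\sqrt d-1$.
- For $K_{d,d}$, $\nu$ is uniform. The first order puts one side above the other, and the second is its reverse. The eigenvalue is $d$, and the right side of (5) is at least $d/2$.

Fix $m$ so that (6) holds. Each $S_{u,i}$ is either empty or the whole opposite side. In the second case we call the step *contested*. Links on the same side own the same numbers of contested and uncontested steps.

The *spread* of the queues is $D=\max_LQ_v-\min_LQ_v$. The next lemma bounds its growth even when GMS does not follow the planned pattern.

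**Lemma 5.** *Run any number of cycles of unit $B$ from time zero, with initial spread $D$. Suppose that no queue in $L$ empties and that $|\Delta_v(t)|\le B$ throughout, for all $v\in L$. Then the final spread is at most $D+\kappa_1B$, where $\kappa_1=22(N+2)$.*

*Proof.* At cycle boundaries, put $y_v=Q_v-\Delta_v$. Over a cycle, $y_v$ changes by $2(n_v+1)B$ minus the number of departures from $v$.

Let $H=2(N+2)B$. This change has absolute value at most $H$. Also, throughout the cycle, $Q_v$ stays within $H$ of the starting value of $y_v$.

*Links $u,u'$ on the same side.* Suppose that $y_u-y_{u'}>4H$ at the start of a cycle. In steps belonging to other links, $u$ and $u'$ are served together or not at all. They also receive equal service from their own uncontested steps.

If $u'$ wins a slot in one of its own contested steps, then every opposite link $z$ has $y_z\le y_{u'}+2H<y_u-2H$. In that case $u$ wins all slots of its own contested steps. Hence $u$ is always served at least as often as $u'$ in this cycle, and $y_u-y_{u'}$ does not increase.

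It follows that same-side differences never exceed $D'=D+6H$.

*Links $u\in U$ and $v\in U'$ on opposite sides.* Suppose that $y_u-y_v>D'+2H$. By the same-side bound, throughout the cycle $u$ is longer than every queue of $U'$, and $v$ is shorter than every queue of $U$.

So $u$ is served in all its own steps and in all $f$ contested steps belonging to $U'$. Therefore $y_u$ changes by $(2-f)B$. The change in $y_v$ is at least $2B$ minus the service that $v$ receives in contested steps belonging to $U$.

- For $K_{d,d}$, that service is at most $fB$, because the two sides own equally many contested steps in a cycle.
- For the star, it is zero. Either $U=\{u\}$ and $u$ wins every contest, or $U'=\{v\}$ and $v$ loses every contest.

Thus $y_u-y_v$ does not increase. Opposite-side differences therefore never exceed $D'+4H$, and the final spread is at most $D+10H+2B\le D+11H$. ∎

The next lemma, proved in the Appendix, reduces the spread without observing the queues.

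**Lemma 6.** *Let $G[L]$ be connected, with $\ell\ge2$ links, and let $\kappa>0$. There are an integer $R\ge1$ and a sequence of $R\ell$ steps, with states independent of the unit $B$, that has the following property. Suppose that all queues in $L$ stay nonempty, the initial spread is $D$, and $Z$ packets arrive to $L$ during the sequence. Then exactly $R\ell B$ packets depart, and the final spread is at most*
$$\max\{D-\kappa B,\ B/8\}+4Z+2R .$$

**The period.** Apply Lemma 6 with $\kappa=\kappa_1+2$. One period consists of $R$ cycles followed by this balancing sequence. It has $T=\tau B$ slots, where $\tau=R(2P+\ell)$.

The throughput region contains $c/(P+\ell/2)$. By (6), we can fix $P$ large enough that
$$\lambda\in\gamma\Lambda_f\qquad\text{and}\qquad R\ell\sum_v\lambda_v\le\frac1{100}.$$
Only $B$ remains to be chosen.

Measure $\Delta_v$ from the start of each period. Call the period *typical* if $|\Delta_v(t)|\le B/(200\ell)$ for all $v\in L$ and $t\le T$. Periods are typical independently of one another. By Kolmogorov's inequality, each is atypical with probability $O(1/B)$.

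Consider a typical period that begins with all queues in $L$ above $T$, so that none empties. During balancing, $Z\le B/50$. Hence $4Z+2R\le B/8$ for large $B$, and Lemmas 5 and 6 give
$$D_{\rm new}\le\max\{D-B,\ B/4\}.\tag{8}$$

If in addition $D\le B/4$, then Lemma 4 applies with $b$ equal to the midpoint of the initial queue range. The total backlog in $L$ then increases by at least
$$2R(N+\ell)B-\frac B{200}-2RNB-R\ell B\ \ge\ B.\tag{9}$$

**A potential with positive drift.** At period boundaries, define
$$\psi=\Big\lceil\frac{(D-B/4)^+}{B}\Big\rceil,\qquad W=\sum_{v\in L}Q_v-(\ell\tau+1)B\psi .$$
Since $D\le B\psi+B/4$, we have $\min_LQ_v\ge W/\ell-B/4$. Thus all queues in $L$ exceed $T$ whenever $W\ge W_0:=\ell(T+B)$. From such a state, there are three cases.

- In a typical period with $\psi=0$, (8) keeps $\psi$ at zero and (9) increases $W$ by at least $B$.
- In a typical period with $\psi\ge1$, (8) reduces $\psi$ by at least one. The backlog falls by at most $\ell T$, so $W$ again increases by at least $B$.
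- In an atypical period, $\psi$ rises by at most $2\tau$. So $W$ falls by at most $\kappa_2B$, where $\kappa_2=\ell\tau+2\tau(\ell\tau+1)$.

The constant $\kappa_2$ does not depend on $B$. For large $B$, the increments of $W$ therefore dominate those of an i.i.d. random walk with positive mean, as long as $W\ge W_0$. With positive probability, that walk never falls below its starting point and grows linearly. The backlog is at least $W$, so it then grows linearly too.

It remains to reach $W\ge W_0$. Consider the event that each link of $L$ receives a packet exactly when it has just sent one or all links are OFF. Over any fixed number of periods this event has positive probability, because $0<\lambda_v<1$. It preserves the spread and raises all queues in $L$, so after enough periods $W\ge W_0$. ∎

## V. Extensions to Multiple Fading States

Let the capacity vector $C[t]$ range over any finite set of nonnegative vectors, with limiting frequencies as in A1. In each state, let $J$ be the set of links with positive capacity. Replace $\mathcal P(J)$ by the convex hull of the vectors $(C_u\mathbf 1\{u\in I'\})_u$ over independent sets $I'\subseteq J$.

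The proof of (3) did not use the assumption $C_v\in\{0,1\}$. The rest of Lemma 2 is also unchanged when $\eta$ is indexed by capacity vectors. Hence GMS is stable on $\rho(G)^{-1}\Lambda_f$ for all such channels. Since ON/OFF fading attains this factor, the worst efficiency ratio over all finite multi-rate fading structures is again $1/\rho(G)$.

## VI. Conclusion & Discussion

The guarantee $1/d_I(G)$ of [1] can be improved to $1/\rho(G)$, and under A1 it cannot be improved further on any graph. Independent Bernoulli arrivals recover at most a factor of two. Periodic fading already causes an unbounded loss on stars.

Two questions about Bernoulli traffic remain open here: the exact worst-case efficiency between $1/\rho$ and $2/\rho$, and whether periodic channels attain order $1/\rho$ on every graph. Our negative results do not determine the efficiency when the channel is i.i.d. over time and independent of the traffic.

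## Appendix

**Proof of Lemma 6.** An *operation* on an edge $uv$ consists of two steps in state $\{u,v\}$, followed by one step in state $\{z\}$ for each other $z\in L$. It has $\ell$ steps and removes one packet per slot.

*Comparison with averaging.* For a vector $q$, let $\chi$ be $(q_u-q_v)/2$ truncated to $[-B,B]$. Let $\Gamma_{uv}$ replace $(q_u,q_v)$ by $(q_u-\chi,\ q_v+\chi)$. This map is monotone and commutes with adding a constant to all coordinates. It is therefore nonexpansive in the maximum norm.

Suppose that an operation starts from $q$, that $a$ packets arrive during it, and that $u$ wins $s$ of the first $2B$ slots. If $s>0$, comparing the queues at the last slot won by $u$ gives
$$q_u-(s-1)+a\ge q_v-(2B-s).$$
Together with $0\le s\le2B$, this yields $s-B\le\chi+(a+1)/2$, which also holds when $s=0$. By symmetry, $|s-B-\chi|\le(a+1)/2$.

After adding $B$ to each coordinate, the final queue vector is thus within $2a+1$ of $\Gamma_{uv}(q)$. By nonexpansiveness, the error after $R$ operations is at most $2Z+R$. The spreads of the actual and averaged vectors differ by at most $4Z+2R$.

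*Contraction of averaging.* A *sweep* applies the maps along a closed spanning walk of $G[L]$, traversed twice. Let $\omega$ be the number of operations in a sweep. No map raises the maximum or lowers the minimum.

Let $q^*$ and $D$ be the maximum and the spread at the start of a sweep, and put $g_z=\min\{B,\ q^*-q_z\}$. After $\Gamma_{uv}$, both $g_u$ and $g_v$ are at least half of their previous maximum. Indeed, either the two coordinates are averaged, or both end at least $B$ below $q^*$.

Initially some link has $g_z=\min\{D,B\}$. The first traversal reaches that link, and the walk then visits every link. At the end of the sweep, therefore, every $g_z$ is at least $2^{-\omega}\min\{D,B\}$. The spread has fallen by at least this amount.

While the spread exceeds $B/8$, each sweep reduces it by at least $2^{-\omega}B/8$. After $\lceil8\kappa2^\omega\rceil$ sweeps, an initial spread $D$ has become at most $\max\{D-\kappa B,\ B/8\}$. Taking $R=\omega\lceil8\kappa2^\omega\rceil$ proves the lemma. ∎
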